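\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Global Convergence of Policy Gradient for Every Solvable\\ Linear-Quadratic Mean-Field Game with Common Noise}
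\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
Reinforcement learning in a large population is often studied through a mean-field game (MFG). For the ergodic linear-quadratic MFG in continuous time, policy gradient is known to converge linearly when the mean-field is held at a deterministic value and the best-response map is a contraction. In this paper, we remove both restrictions. The mean-field is the conditional mean given the common noise, and we give a single-loop policy gradient algorithm that converges linearly to a stationary Nash equilibrium whenever one exists. Contraction, monotonicity and uniqueness are not needed, and we characterize existence exactly. We also construct a game with a unique equilibrium in which fixed-point iteration and all its damped or extrapolated versions fail from every deterministic starting point. A model-free version of our algorithm reaches accuracy $\varepsilon$ in simulated time $O(\varepsilon^{-2-\theta})$ for any fixed $\theta>0$, and the exponent $2$ cannot be lowered.
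\end{abstract}

\section{Introduction}

Reinforcement learning improves a policy from the outcomes of its own decisions, and policy gradient is one of its basic tools. The linear-quadratic regulator (LQR) is the standard test of its theory. Although the LQR cost is not convex in the feedback gain, gradient descent finds the optimum at a linear rate, in discrete time \cite{fazel} and in continuous time \cite{mohammadi,bu}.

When many similar agents compete, one passes to a mean-field game (MFG) \cite{hmc,ll}, in which each agent responds to the population average. If a common noise hits all agents, this average is itself a stochastic process. For known linear-quadratic models, equilibria can be constructed from invariant subspaces and non-symmetric Riccati equations \cite{chenhuang,huangzhou,cong}.

Guarantees for learning are narrower; see \cite{guolauriere} for a recent account. The results for discrete-time linear-quadratic MFG in \cite{fu,zaman} assume a contraction and have no common noise. Common noise is allowed in \cite{clt}, where the agents cooperate, and in \cite{perrin}, where the game is monotone. Delarue and Vasileiadis \cite{dv} dispense with monotonicity on a finite horizon. In their model the interaction may be nonlinear but enters only the cost, and a nondegenerate common noise forces uniqueness. Plank and Zhang \cite{plank} obtain linear rates in finite-horizon games with finitely many players, with an exact equilibrium as the limit when interactions are symmetric. Guo, Hu and Zhang \cite{mfomo} minimize an equilibrium residual in finite MFG without contraction, monotonicity or uniqueness, and obtain local convergence.

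Our starting point is the main theorem of Wang, Han, Yang and Wang \cite[Theorem 9]{whyw}. It gives linear convergence of a double-loop policy gradient method for the continuous-time ergodic game, provided that an explicit Lipschitz constant $L_0$ is less than one. Their dynamics contain a common noise, but their equilibrium replaces the conditional mean by a constant vector. We improve this result in three ways.
\begin{itemize}
\item We prove global linear convergence to an equilibrium of the game with the random conditional mean. The only condition on the interaction is that an equilibrium exists (Theorem \ref{thm:main}). The game with a constant mean-field is a special case.
\item We show that damping or extrapolating the iteration of \cite{whyw} cannot achieve this, even when $L_0$ is arbitrarily small and the equilibrium is unique (Theorem \ref{thm:span}).
\item We give a model-free version with a nearly optimal dependence on the accuracy (Theorem \ref{thm:free}).
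\end{itemize}
To our knowledge, no earlier policy gradient guarantee covers all solvable games of this class.

Several ingredients are borrowed. Policies that are linear in past noise appear in \cite{agarwal}. The passage to Toeplitz operators through Laguerre functions and the use of exponential weights are classical in Wiener--Hopf theory; our reference for Toeplitz operators is \cite{bs}. Such operators are used to decide the solvability of macroeconomic models in \cite{onatski,ars}. Our mean-field update is a perturbed Landweber iteration \cite{landweber}, and it differentiates through a learning step as in \cite{lola}.

The paper proceeds as follows. Section \ref{sec:lqr} records what we need about LQR. Section \ref{sec:drift} studies one agent facing a random mean-field and introduces our parametrization. Section \ref{sec:mfg} contains the results on the game, and Section \ref{sec:conclusion} discusses their limits. All proofs are in the appendices.

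{\bf Notations.} For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\sigma_{\min}$ is the least singular value, and $\la M,M'\ra=\tr(M^\top M')$. A matrix $F$ is stable if its eigenvalues have negative real parts. In that case $\varrho(F)\in(1,\infty]$ is the minimum of $|\lambda-1|/|\lambda+1|$ over its eigenvalues $\lambda$, with $\min\emptyset=\infty$. Iterates carry a superscript $s$. Constants $C$ may depend on the game, the initial point and the fixed parameters $\eta,\gamma,\rho,r,q$. They never depend on the iteration, the memory length or the accuracy.

\section{Linear-Quadratic Regulator}\label{sec:lqr}

States lie in $\RR^d$ and actions in $\RR^k$. Let $A,B$ be the system matrices, $Q,R$ the cost matrices, and $D,\bar D$ the coefficients of the idiosyncratic and common noise. Write $A_K=A-BK$, and call $K$ stabilizing if $A_K$ is stable. Throughout the paper we make the usual single-agent assumptions:
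\[
Q\succ0,\qquad R\succ0,\qquad \Omega:=DD^\top+\bar D\bar D^\top\succ0,\qquad\text{a stabilizing gain $K^0$ is given.}
\]
The equation $A^\top P+PA-PBR^{-1}B^\top P+Q=0$ then has a unique solution $P\succ0$, and $K^*=R^{-1}B^\top P$ is stabilizing. Put $A_*=A_{K^*}$. For stabilizing $K$, define $\Sigma_K$ and $P_K$ by
\[
A_K\Sigma_K+\Sigma_KA_K^\top+\Omega=0,\qquad A_K^\top P_K+P_KA_K+Q+K^\top RK=0 .
\]
The ergodic LQR cost is $J_1(K)=\la Q+K^\top RK,\Sigma_K\ra$. With $E_K=RK-B^\top P_K$, we have $E_{K^*}=0$ and the standard identities \cite[Appendix B]{whyw}
\begin{equation}\label{eq:lqr}
\begin{aligned}
\nabla J_1(K)&=2E_K\Sigma_K,\\
J_1(K')-J_1(K)&=\tr\big[\Sigma_{K'}\big(2(K'-K)^\top E_K+(K'-K)^\top R(K'-K)\big)\big]
\end{aligned}
\end{equation}
for stabilizing $K,K'$.

\begin{lemma}[Gradient descent with errors]\label{lem:gain}
The set $\cK$ of stabilizing gains with $J_1(K)\le J_1(K^0)+1$ is compact. There are $\eta_0,\delta_1,c_1>0$ with $c_1\eta_0<1$ for which the following holds. Let $0<\eta\le\eta_0$ and $K^{s+1}=K^s-\eta(\nabla J_1(K^s)+\Delta^s)$, where $\|\Delta^s\|_F\le\delta\le\delta_1$. Then $K^s\in\cK$ and
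\[
\|K^s-K^*\|_F\le C(q_1^s+\delta),\qquad q_1=(1-c_1\eta)^{1/2}.
\]
\end{lemma}

This is essentially known \cite{mohammadi,bu}. We include a proof because the argument in \cite{whyw} uses the bound $\Sigma_K\succeq\Omega$, which can fail in continuous time: for $d=1$ one has $\Sigma_K=\Omega/(2|A_K|)$.

\section{Linear-Quadratic Regulator with Random Drift}\label{sec:drift}

Let $W,W^0$ be independent two-sided Brownian motions. Let $\cF_t$ be generated by the increments of both up to time $t$, and $\cF^0_t$ by those of $W^0$. A \emph{stationary process} is the family $(f_t)_{t\in\RR}$ obtained from some $f_0\in L^2(\cF_0)$ by shifting the noises in time. These processes form a Hilbert space $\cS$ with norm $\|f\|^2=\EE\|f_0\|^2$. Those adapted to $(\cF_t^0)$ form a closed subspace $\cS^0$. The dimension of the values will be clear from the context.

Given a mean-field state/action $\mu=(\mu_x,\mu_u)\in\cS^0$, the agent chooses $(X,u)\in\cS$ subject to
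\begin{equation}\label{eq:state}
\ud X_t=(AX_t+Bu_t+w_{\mu,t})\,\ud t+D\,\ud W_t+\bar D\,\ud W^0_t,\qquad w_\mu=a+\bar A\mu_x+\bar B\mu_u .
\end{equation}
By stationarity, its time-average cost is
\begin{equation}\label{eq:cost}
J_\mu=\EE\big[X_0^\top QX_0+u_0^\top Ru_0+2X_0^\top N\mu_{x,0}\big].
\end{equation}
We omit cost terms that involve $\mu$ alone, since they do not affect the agent's choice. The vector $a$ and the matrices $\bar A,\bar B,N$ are arbitrary. The dynamics and cost of \cite{whyw} correspond to $a=0$ and $N=0$.

\subsection{Ergodic Cost and Policy Gradient}

For stabilizing $K$, consider the following bounded operator on $\cS$ and its adjoint:
\[
(\cC_Kf)_t=\int_0^\infty e^{A_K\tau}f_{t-\tau}\,\ud\tau,\qquad
(\cC_K^\top f)_t=\int_0^\infty e^{A_K^\top\tau}\,\EE[f_{t+\tau}\mid\cF_t]\,\ud\tau .
\]
Both preserve $\cS^0$. Put $Z^0_{K,t}=\int_{-\infty}^te^{A_K(t-\tau)}\bar D\,\ud W^0_\tau$, and define $Z_K$ in the same way from $D\,\ud W$. By variation of constants, the solutions of \eqref{eq:state} in $\cS$ are exactly
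\begin{equation}\label{eq:param}
u=-KX+b,\qquad X=\cC_K(Bb+w_\mu)+Z_K+Z_K^0,\qquad b\in\cS .
\end{equation}
We write $J_\mu(K,b)$ for the cost of this policy. For $b\in\cS^0$, the conditional mean of $(X_t,u_t)$ given $\cF_t^0$ is
\begin{equation}\label{eq:lambda2}
\Lambda_2(\mu,K,b)=(x,\;b-Kx),\qquad x=\cC_K(Bb+w_\mu)+Z_K^0 .
\end{equation}
We drop the subscript $K$ when $K=K^*$.

\begin{proposition}[Gradient and best response]\label{prop:br}
Let $\mu,b\in\cS^0$ and $(x,v)=\Lambda_2(\mu,K,b)$. The gradient in $\cS^0$ is
\begin{equation}\label{eq:gradb}
\nabla_bJ_\mu(K,b)=2Rv+2B^\top\cC_K^\top(Qx+N\mu_x-K^\top Rv).
\end{equation}
Let $b_\mu^*=-R^{-1}B^\top\cC^\top(Pw_\mu+N\mu_x)\in\cS^0$. Then, for every $b\in\cS$,
\begin{equation}\label{eq:square}
J_\mu(K^*,b)=J_\mu(K^*,b^*_\mu)+\|R^{1/2}(b-b_\mu^*)\|^2 .
\end{equation}
Hence $u=-K^*X+b_\mu^*$ is the unique optimal control in $\cS$.
\end{proposition}

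\subsection{Reparametrization}

Call $f\in\cS^0$ \emph{affine} if $f_t=\EE f_0+\int_{-\infty}^t\kappa_f(t-\tau)\,\ud W^0_\tau$ for a deterministic square-integrable kernel $\kappa_f$. The affine processes form a closed subspace $\cA$.

The Laguerre functions $\ell_j$, $j\ge0$, have Laplace transforms $\sqrt2(\lambda-1)^j/(\lambda+1)^{j+1}$ and form an orthonormal basis of $L^2(0,\infty)$. The features $\xi_{j,t}=\int_{-\infty}^t\ell_j(t-\tau)\,\ud W^0_\tau$ are therefore independent standard Gaussian vectors at each fixed time. They are generated from the common noise by the filter
\[
\ud\xi_{j,t}=-\Big(\xi_{j,t}+2\sum_{i<j}\xi_{i,t}\Big)\ud t+\sqrt2\,\ud W_t^0 ,
\]
which does not involve the model. Every $f\in\cA$ has an expansion $f=\EE f_0+\sum_{j\ge0}f[j]\,\xi_j$ with matrix coefficients $f[j]=\EE[f_0\xi_{j,0}^\top]$. For $\rho\ge1$, let $\cH_\rho\subset\cA$ be the Hilbert space with norm
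\[
\|f\|_\rho^2=\|\EE f_0\|^2+\sum_{j\ge0}\rho^{2j}\|f[j]\|_F^2\ \ge\ \|f\|^2 .
\]
Let $\cA_n$ be the finite-dimensional space of affine processes of \emph{memory} $n$, meaning that $f[j]=0$ for $j>n$. The truncation $\Pi_n$ onto $\cA_n$ is an orthogonal projection in every $\cH_\rho$.

For a matrix function $\Psi(z)=\sum_{j\in\mathbb Z}\Psi_jz^j$ on the unit circle, the Toeplitz operator $T(\Psi)$ is given by $(T(\Psi)f)[i]=\sum_{j\ge0}\Psi_{i-j}f[j]$ for $i\ge0$. Set
\[
G_K(z)=(1-z)\big((1+z)I-(1-z)A_K\big)^{-1},\qquad \tilde G_K(z)=G_K(1/z)^\top .
\]

\begin{lemma}[Toeplitz structure]\label{lem:toeplitz}
Let $1\le\rho<r<\varrho(A_*)$ and $\beta=\rho/r$.

(i) For stabilizing $K$, the operators $\cC_K$ and $\cC_K^\top$ map constants to constants. On centered affine processes they act as $T(G_K)$ and $T(\tilde G_K)$. Moreover, $\cC_K^\top\cA_n\subset\cA_n$.

(ii) On a neighborhood of $K^*$, the operators $\cC_K,\cC_K^\top$ on $\cH_\rho$ and the element $Z_K^0\in\cH_\rho$ are bounded and Lipschitz in $K$.

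(iii) For all $n$, we have $\|(I-\Pi_{2n})\cC\,\Pi_n\|_\rho+\|(I-\Pi_n)Z^0\|_\rho\le C\beta^n$.
\end{lemma}

\section{Linear-Quadratic Mean-Field Game}\label{sec:mfg}

Let $\Lambda(\mu)=\Lambda_2(\mu,K^*,b_\mu^*)$ be the mean-field produced by the best response to $\mu$.

\begin{definition}[Nash equilibrium]\label{def:nash}
A Nash equilibrium is a triple $(\mu^*,K^*,b^*)$ with $\mu^*\in\cS^0$, $b^*=b^*_{\mu^*}$ and $\mu^*=\Lambda(\mu^*)$.
\end{definition}

Thus the policy is optimal against $\mu^*$, and $\mu^*$ is the conditional mean of the resulting state and action. Neither $\mu^*$ nor the deviations available to an agent are required to be affine.

\subsection{Existence and Uniqueness of Nash Equilibrium}

Define
\[
H=\begin{pmatrix}A+\bar A&-(B+\bar B)R^{-1}B^\top\\-Q-N&-A^\top\end{pmatrix}.
\]
Let $\cV=\{y\in\RR^{2d}:e^{Ht}y\to0\text{ as }t\to\infty\}$ be its stable subspace, and put
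\[
\rho_0=\min\{\varrho(A_*),\varrho(H|_\cV)\}>1 .
\]
The next criterion adapts the invariant subspace method of \cite{bk,chenhuang,huangzhou} to our setting.

\begin{proposition}[Existence and uniqueness]\label{prop:exist}
(i) A Nash equilibrium exists if and only if one exists with $\mu^*\in\cA$. This holds if and only if $(a,0)$ is in the range of $H$ and each column of $\bar D$ is the first block of a vector in $\cV$.

(ii) In that case $\cE=\{\mu\in\cA:\mu=\Lambda(\mu)\}$ is a finite-dimensional affine space. For $1\le\rho<r<\rho_0$ it lies in $\cH_\rho$, and $\|(I-\Pi_n)\nu\|_\rho\le C(\rho/r)^n\|\nu\|_\rho$ for all $\nu\in\cE$.

(iii) If $H$ has no eigenvalue on the imaginary axis and $\cV=\{(x,\Xi x):x\in\RR^d\}$ for some matrix $\Xi$, then there is exactly one Nash equilibrium.
\end{proposition}

Write $\mu-\Lambda(\mu)=\cM\mu-g$, where $\cM$ is linear and $g=\Lambda(0)$. In infinite dimension, a small residual $\cM\mu-g$ need not force $\mu$ to be close to $\cE$. The weight $\rho$ restores this implication. Call $\rho$ \emph{admissible} if $1<\rho<\rho_0$, or if $\rho=1$ and $H$ has no eigenvalue on the imaginary axis. In every game, all $\rho>1$ close enough to $1$ are admissible.

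\begin{lemma}[Error bound]\label{lem:eb}
If $\rho$ is admissible, then $\cM$ is a bounded operator on $\cH_\rho$ with closed range. Consequently,
\[
\sigma:=\inf\big\{\|\cM f\|_\rho:\ \|f\|_\rho=1,\ f\perp\ker\cM\text{ in }\cH_\rho\big\}>0 .
\]
\end{lemma}

\subsection{Policy Gradient Algorithm and Convergence}

In each round of Algorithm \ref{alg}, the agent takes one gradient step in $K$ and one gradient step in $b$, the latter preconditioned by $R^{-1}$. The mean-field then takes one gradient step on the squared gap between itself and the mean-field generated by the updated policy. The memory grows by one per round.

\begin{algorithm}[ht]
\caption{Single-Loop Policy Gradient for MFG with Common Noise}\label{alg}
\textbf{Input:} stabilizing $K^0$; constant vectors $b^0,\mu^0$; stepsizes $\eta,\gamma$; weight $\rho$; memory cap $\bar n\le\infty$.\\
\textbf{Output:} $(\mu^S,K^S,b^S)$.
\begin{algorithmic}[1]
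\FOR{$s=0,1,\dots,S-1$}
\STATE $n\gets\min\{s,\bar n\}$;
\STATE \textbf{Policy Update:}
\STATE $K^{s+1}\gets K^s-\eta\nabla J_1(K^s)$;
\STATE $b^{s+1}\gets\mathsf b_s(\mu^s)$, where $\mathsf b_s(\mu)=b^s-\frac12R^{-1}\Pi_n\nabla_bJ_\mu(K^{s+1},b^s)$;
\STATE \textbf{Mean-Field Update:}
\STATE let $e_s(\mu)=\mu-\Pi_{2n}\Lambda_2(\mu,K^{s+1},\mathsf b_s(\mu))$ for $\mu\in\cA_n$;
\STATE $\mu^{s+1}\gets\mu^s-\gamma\sum_\phi\la e_s(\mu^s+\phi)-e_s(\mu^s),\,e_s(\mu^s)\ra_\rho\,\phi$, where $\phi$ runs over a basis of $\cA_n$ that is orthonormal in $\cH_\rho$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $e_s$ is an affine map, the sum in line 8 is exactly the gradient of $\frac12\|e_s\|_\rho^2$ on $\cA_n$. Round $s$ uses $O(s+1)$ evaluations of policy gradients and of $\Lambda_2$, and it reads finitely many coefficients of each. When the model is known, these are obtained from the stationary moments of the linear system $(X,\xi_0,\dots,\xi_{2n})$.

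\begin{theorem}[Convergence of Algorithm \ref{alg}]\label{thm:main}
Suppose that the game has a Nash equilibrium. Let $\rho$ be admissible, $0<\eta\le\eta_0$, $0<\gamma\le\|\cM\|_\rho^{-2}$ and $\bar n=\infty$. Then, for every $b^0$ and $\mu^0$, all gains $K^s$ are stabilizing and the iterates converge to a Nash equilibrium $(\mu^*,K^*,b^*)$. For every $q$ with
\[
\max\{q_1,\ 1-\gamma\sigma^2,\ \rho/\rho_0\}<q<1,
\]
there is a constant $C$ such that, for all $s$,
\[
\|\mu^s-\mu^*\|+\|K^s-K^*\|_F+\|b^s-b^*\|\le Cq^s .
\]
In particular, $S\ge\log(C/\varepsilon)/\log(1/q)$ rounds make all three errors at most $\varepsilon$.
\end{theorem}

The hypothesis is clearly necessary. To recover the setting of \cite{whyw}, treat both noises as idiosyncratic, that is, replace $D$ by $(D,\bar D)$ and $\bar D$ by $0$. The equilibria with constant $\mu^*$ are then the Nash pairs of \cite[Definition 6]{whyw}. The iterates remain constant vectors, because $Z_K^0=0$ and all linear maps involved preserve both the constants and the centered processes. Theorem \ref{thm:main} therefore gives the three error bounds of \cite[Theorem 9]{whyw} with no inner loop, and with the condition $L_0<1$ replaced by the existence of a Nash pair.

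\subsection{Failure of Damping and Extrapolation}

One may ask whether line 8 could be replaced by a combination of past mean-fields. Suppose that $K^*$ is known. Call $(b^s,\mu^s)_{s\ge0}$ a \emph{span method} if $b^0,\mu^0$ are constant vectors and
\begin{align*}
b^{s+1}&\in\operatorname{span}\{b^i,\ b^*_{\mu^j},\ \nabla_bJ_{\mu^j}(K^*,b^i):\ i,j\le s\},\\
\mu^{s+1}&\in\operatorname{span}\{\mu^j,\ \Lambda_2(\mu^j,K^*,b^i):\ j\le s,\ i\le s+1\}.
\end{align*}
The real coefficients may be chosen with full knowledge of the game. This class contains fixed-point iteration, damping, fictitious play, extragradient, momentum and Anderson acceleration. For the game with a constant mean-field and a unique Nash pair, the Cayley--Hamilton theorem yields a span method that terminates at the equilibrium. With common noise, the whole class can fail.

\begin{theorem}[Lower bound for span methods]\label{thm:span}
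There are games with $d=k=4$, $a=0$, $N=0$ and an arbitrarily small constant $L_0$ in \cite[Assumption 7]{whyw} that have the following properties. There is exactly one Nash equilibrium in the sense of Definition \ref{def:nash}, and there is $c>0$ such that every span method satisfies
\[
\|\mu^s-\mu^*\|^2\ge3/2\quad\text{and}\quad\|\mu^s-\Lambda(\mu^s)\|\ge c\qquad\text{for all }s .
\]
The same bounds hold for every constant $\mu$, including the output of the algorithm of \cite{whyw}.
\end{theorem}

The example couples a block that has no equilibrium on its own to a block that has many. Sims \cite{sims} used such a pair of blocks, without the coupling, to discuss winding number criteria.

\subsection{Model-Free Policy Gradient}

Now suppose that the learner knows $Q,R,N$ and $K^0$, and sees the dynamics only through a simulator. In one \emph{episode} it chooses a gain $K$, processes $b,\mu\in\cA_n$ and a duration $T$. The features $\xi_0,\dots,\xi_{2n}$ start from their standard Gaussian law, and \eqref{eq:state} runs from $X_0=0$ under $u=-KX+b$. The learner observes the state and the features at time $T$. Different episodes use independent noise. As in the model-based case, the tuning parameters may depend on the game.

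\begin{theorem}[Sample complexity]\label{thm:free}
Suppose that the game has a Nash equilibrium, and take $\rho,\eta,\gamma$ as in Theorem \ref{thm:main}. Fix $r\in(\rho,\rho_0)$ and put $\theta=4\log\rho/\log(r/\rho)$. For $\varepsilon,\alpha\in(0,1/2)$, Algorithm \ref{alg} can be run with $S,\bar n=O(\log(1/\varepsilon))$ and with estimates from episodes of total duration at most
\[
C\,\varepsilon^{-2-\theta}\,\mathrm{polylog}\big(1/(\varepsilon\alpha)\big),
\]
so that, with probability at least $1-\alpha$, some Nash equilibrium satisfies $\|\mu^S-\mu^*\|+\|K^S-K^*\|_F+\|b^S-b^*\|\le\varepsilon$.
\end{theorem}

In every solvable game, $\theta\to0$ as $\rho\downarrow1$ with $r$ fixed. If $H$ has no eigenvalue on the imaginary axis, we may take $\rho=1$ and $\theta=0$.

The exponent $2$ cannot be lowered. Take $d=k=1$, $A=-1$, $B=Q=R=D=1$ and $\bar A=\bar B=\bar D=N=0$, so that $\mu_x^*=a/2$. A learner that is $\varepsilon$-accurate with probability $3/4$ for both $a=0$ and $a=6\varepsilon$ distinguishes these two cases. By Girsanov's theorem, episodes of total duration $T$ give relative entropy at most $18\varepsilon^2T$. Pinsker's inequality then forces $T\ge\varepsilon^{-2}/36$.

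\section{Conclusion}\label{sec:conclusion}

For the ergodic linear-quadratic MFG with common noise, the existence of a stationary equilibrium is enough for a policy gradient method to find one at a linear rate. The algorithm differs from that of \cite{whyw} mainly in the mean-field update, and Theorem \ref{thm:span} explains why.

The result has limits. The rate is explicit in $q_1$, $\sigma$ and $\rho_0$, but we do not claim that the prefactor is polynomial in the data. The agents must observe the common noise, and the learner must be able to query mean-fields of its choice. Finally, as in \cite{whyw}, an equilibrium need not attract a population that starts away from it. This can be arranged whenever some $L$ makes $F=A+\bar A-(B+\bar B)L$ stable. Let $m$ be the realized conditional mean, and let every agent play $u=\mu_u^s-K^s(X-m)-L(m-\mu_x^s)$. Then $y=m-\mu_x^*$ solves
\[
\dot y=Fy+(B+\bar B)\big[\mu^s_u-\mu_u^*+L(\mu_x^s-\mu_x^*)\big],
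\]
so its steady-state norm is $O(q^s)$.

\section*{Broader Impact}

This work is theoretical. Shared shocks are present in many applications of mean-field models, such as energy and financial markets. Our results show that averaging out such shocks can give a wrong equilibrium, and that in the linear-quadratic case they can be retained without losing linear convergence.

\appendix

\section{Proofs for Section \ref{sec:lqr}}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Test the Lyapunov equation for $\Sigma_K$ against a unit eigenvector for the least eigenvalue of $\Sigma_K$. This gives $\sigma_{\min}(\Sigma_K)\ge\sigma_{\min}(\Omega)/(2\|A_K\|)$, and hence
\[
J_1(K)\ge\frac{\sigma_{\min}(R)\sigma_{\min}(\Omega)\|K\|_F^2}{2(\|A\|+\|B\|\|K\|)} .
\]
So $\cK$ is bounded, and $\Sigma_K\succeq\lambda_0I$ on $\cK$ for some $\lambda_0>0$. Also $\tr\Sigma_K\le J_1(K)/\sigma_{\min}(Q)$. Any limit point $K$ of $\cK$ therefore satisfies $A_K\Sigma+\Sigma A_K^\top=-\Omega\prec0$ for some $\Sigma\succeq0$. Testing against left eigenvectors shows that $A_K$ is stable. By continuity of $J_1$, the set $\cK$ is compact.

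Apply \eqref{eq:lqr} with base point $K^*$, and then with base point $K$ and $K'=K^*$, completing the square in the second case. For $K\in\cK$ we obtain
\[
\lambda_0\sigma_{\min}(R)\|K-K^*\|_F^2\le J_1(K)-J_1(K^*)\le\frac{\|\Sigma_{K^*}\|}{\sigma_{\min}(R)}\|E_K\|_F^2\le\frac{\|\nabla J_1(K)\|_F^2}{2c_1},
\]
where $c_1=2\lambda_0^2\sigma_{\min}(R)/\|\Sigma_{K^*}\|$.

Set $\delta_1=\min\{1,\sqrt{2c_1}\}$. Choose a compact neighborhood of $\cK$ consisting of stabilizing gains, and let $L$ bound the Hessian of $J_1$ there. Take $\eta_0<\min\{1/L,1/c_1\}$ so small that every step starting in $\cK$ stays in this neighborhood. If $K^s\in\cK$, Taylor's formula gives
\[
J_1(K^{s+1})\le J_1(K^s)-\tfrac\eta2\|\nabla J_1(K^s)\|_F^2+\tfrac\eta2\delta^2 .
\]
By induction, $J_1(K^s)-J_1(K^*)\le(1-c_1\eta)^s(J_1(K^0)-J_1(K^*))+\delta^2/(2c_1)$ and $K^s\in\cK$. The quadratic lower bound above finishes the proof.
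\end{proof}

\section{Proofs for Section \ref{sec:drift}}

\begin{proof}[Proof of Proposition \ref{prop:br}]
By \eqref{eq:param}, adding $f\in\cS^0$ to $b$ adds $\cC_KBf$ to $X$ and $f-K\cC_KBf$ to $u$. The first variation of \eqref{eq:cost} is
\[
2\la Ru,f\ra+2\la QX+N\mu_x-K^\top Ru,\ \cC_KBf\ra .
\]
Since $f$ and $\cC_KBf$ lie in $\cS^0$, we may replace $(X,u)$ by its conditional mean $(x,v)$. This proves \eqref{eq:gradb}.

Now take $K=K^*$ and any $b\in\cS$. It\^o's formula for $X^\top PX$ and stationarity give
\[
0=2\la PX,\ A_*X+Bb+w_\mu\ra+\tr(P\Omega).
\]
Add this to \eqref{eq:cost}, and use $A_*^\top P+PA_*=-Q-K^{*\top}RK^*$ and $PB=K^{*\top}R$. The result is
\[
J_\mu(K^*,b)=\la b,Rb\ra+2\la X,\ Pw_\mu+N\mu_x\ra+\tr(P\Omega).
\]
As $X-\cC Bb$ does not depend on $b$, this equals $\la b,Rb\ra-2\la b,Rb_\mu^*\ra$ plus a term free of $b$. That is \eqref{eq:square}. Optimality follows because \eqref{eq:param} with $K=K^*$ covers all controls in $\cS$.
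\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:toeplitz}]
(i) On constants the two operators act as $-A_K^{-1}$ and $-(A_K^{\top})^{-1}$. By the stochastic Fubini theorem, they send a centered affine process with kernel $\kappa$ to the centered affine processes with kernels
\begin{equation}\label{eq:kernels}
\int_0^\tau e^{A_K(\tau-t)}\kappa(t)\,\ud t\qquad\text{and}\qquad\int_0^\infty e^{A_K^\top t}\kappa(\tau+t)\,\ud t .
\end{equation}
For $|z|<1$ put $\lambda=(1+z)/(1-z)$. The Laplace transform of $\kappa_f$ at $\lambda$ equals $2^{-1/2}(1-z)\sum_jf[j]z^j$. The first map in \eqref{eq:kernels} multiplies it by $(\lambda I-A_K)^{-1}=G_K(z)$. Thus $\cC_K$ acts as the block lower triangular operator $T(G_K)$. Its adjoint is $T(\tilde G_K)$, which is block upper triangular and so preserves $\cA_n$.

(ii) The same formula shows that, for stable $F$, the coefficients of the kernel $e^{F\tau}$ have the generating function
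\begin{equation}\label{eq:gen}
\sqrt2\,\big((1+z)I-(1-z)F\big)^{-1},
\end{equation}
which is analytic in $|z|<\varrho(F)$. For $F=A_K$ with $K$ in a small closed ball around $K^*$, this function is bounded and Lipschitz in $K$, uniformly on $|z|\le r$. By Cauchy's estimates, the $j$-th coefficients of $G_K$ and of $Z_K^0$ have norm and Lipschitz constant at most $Cr^{-j}$. After the rescaling $f[j]\mapsto\rho^jf[j]$, the $j$-th block diagonals of $T(G_K)$ and $T(\tilde G_K)$ have norm and Lipschitz constant at most $C\beta^j$. So does the $j$-th coefficient of $Z^0_K$. Summing over $j$ gives (ii).

(iii) Only diagonals and coefficients of index $j>n$ contribute, and $\sum_{j>n}\beta^j\le C\beta^n$.
\end{proof}

\section{Proofs for Section \ref{sec:mfg}}

By Proposition \ref{prop:br} and \eqref{eq:lambda2}, $\mu=(x,v)$ is a fixed point of $\Lambda$ exactly when
\begin{equation}\label{eq:fix}
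h=\cC^\top(Pw_\mu+Nx),\qquad x=\cC(w_\mu-BR^{-1}B^\top h)+Z^0,\qquad v=-R^{-1}B^\top(Px+h),
\end{equation}
where the first equation defines $h$. We will use one change of variables repeatedly. Let $p=Px+h$, $v=-R^{-1}B^\top p$ and $w=a+\bar Ax+\bar Bv$. Since $PA_*=-Q-A^\top P$ and $A_*^\top+PBR^{-1}B^\top=A^\top$,
\begin{equation}\label{eq:change}
\left\{\begin{aligned}\dot x&=A_*x-BR^{-1}B^\top h+w\\ \dot h&=-A_*^\top h-Pw-Nx\end{aligned}\right.
\quad\Longleftrightarrow\quad
\begin{pmatrix}\dot x\\\dot p\end{pmatrix}=H\begin{pmatrix}x\\p\end{pmatrix}+\begin{pmatrix}a\\0\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
(i) The space $\cA$ is invariant under $\cC$ and its adjoint. Hence the orthogonal projection onto $\cA$ commutes with both. It also commutes with constant matrices and fixes $a$ and $Z^0$. It therefore maps solutions of \eqref{eq:fix} to affine solutions.

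For affine processes, \eqref{eq:fix} splits into equations for the means and equations for the kernels. The former say that the means are a rest point of \eqref{eq:change}. Such a point exists exactly when $(a,0)$ is in the range of $H$.

For the kernels, note that the second expression in \eqref{eq:kernels} is the only square-integrable solution of $\dot h=-A_K^\top h-\kappa$. So the kernel equations say that $(\kappa_x,\kappa_h)$ is a square-integrable solution of the left side of \eqref{eq:change} with $a=0$ and $\kappa_x(0)=\bar D$. Equivalently, $(\kappa_x,\kappa_p)(\tau)=e^{H\tau}Y$, where the columns of $Y$ lie in $\cV$ and the first block of $Y$ is $\bar D$. This proves (i).

(ii) The set $\cE$ is parametrized affinely by the rest point and by $Y$. By \eqref{eq:gen} with $F=H|_\cV$, the seminorm $\sup_jr^j\|\nu[j]\|_F$ is finite on the linear span of $\cE$. This span is finite-dimensional, so the seminorm is at most $C\|\nu\|_\rho$ there. Summing over $j>n$ gives the claim.

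(iii) Existence follows from (i). The difference $(x,v,h)$ of two solutions of \eqref{eq:fix} solves the same system with $a=0$ and $Z^0=0$. Let $\zeta\in L^2(\cF_0)$ be scalar. By the tower property, $t\mapsto\EE[\zeta(x_t,h_t)]$ solves the left side of \eqref{eq:change} on $t\ge0$ with $a=0$. It is bounded by stationarity. As $H$ has no eigenvalue on the imaginary axis, $\EE[\zeta(x_0,p_0)]\in\cV$. Since $\zeta$ is arbitrary, $p=\Xi x$. Thus
\[
\dot x=\big(A+\bar A-(B+\bar B)R^{-1}B^\top\Xi\big)x .
\]
This matrix represents $H|_\cV$ and is stable. Stationarity forces $x=0$, and then $p=0$ and $v=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eb}]
Boundedness follows from Lemma \ref{lem:toeplitz}. We use two standard facts about continuous matrix functions $\Psi,\Psi'$ on the unit circle \cite{bs}. First, $T(\Psi)T(\Psi')-T(\Psi\Psi')$ is compact on $\ell^2$. Second, if $\Psi$ is square and $\det\Psi$ has no zero, then $T(\Psi)$ is Fredholm.

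Let $\Phi(z)$ be the matrix obtained from the formula for $\cM$ by replacing $\cC$ and $\cC^\top$ with $G(z)$ and $\tilde G(z)$. The constants form a finite-dimensional direct summand, which we may ignore. The isometry $f[j]\mapsto\rho^jf[j]$ turns $\cC$ and $\cC^\top$ into Toeplitz operators on $\ell^2$ with the continuous symbols $G(\rho\,\cdot)$ and $\tilde G(\rho\,\cdot)$. By the first fact, it turns $\cM$ into $T(\Phi(\rho\,\cdot))$ plus a compact operator. A compact perturbation of a Fredholm operator has closed range. So it suffices to show that $\Phi(z)$ is invertible when $|z|=\rho$.

If $z=1$, then $G(z)=\tilde G(z)=0$ and $\Phi(z)=I$. Otherwise put $\lambda=(1+z)/(1-z)$, so that
\[
G(z)=(\lambda I-A_*)^{-1},\qquad\tilde G(z)=(-\lambda I-A_*^\top)^{-1}.
\]
The number $\lambda$ is not an eigenvalue of $H$. Indeed, for $\rho=1$ it lies on the imaginary axis. For $\rho>1$ it has negative real part and $|\lambda-1|/|\lambda+1|=\rho<\rho_0$.

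Suppose that $\Phi(z)(x,v)=0$. Put $w=\bar Ax+\bar Bv$ and $h=\tilde G(z)(Pw+Nx)$. Then $x=G(z)(w-BR^{-1}B^\top h)$ and $v=-R^{-1}B^\top(Px+h)$. Hence $e^{\lambda t}(x,h)$ solves the left side of \eqref{eq:change} with $a=0$, which gives $H(x,p)=\lambda(x,p)$. Therefore $x=p=0$ and $v=0$.

Finally, $\sigma>0$ follows from the closed range and the open mapping theorem.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:free} both rest on the following estimate.

\begin{lemma}[Perturbation analysis of Algorithm \ref{alg}]\label{lem:perturb}
Suppose that a Nash equilibrium exists, and take $\rho,\eta,\gamma$ as in Theorem \ref{thm:main}. Fix $r\in(\rho,\rho_0)$, put $\beta=\rho/r$, and let $\max\{q_1,1-\gamma\sigma^2,\beta\}<q<1$. There are $\delta_0,C>0$ with the following property.

Let $\beta^{\bar n}\le\delta\le\delta_0$ and $S\delta\le1$. Suppose that in each round $\nabla J_1$ has an error of Frobenius norm at most $\delta$, and the updates of $b$ and $\mu$ have errors in $\cA_n$ of $\cH_\rho$-norm at most $\delta$. Let $\nu^s$ be the point of $\cE$ nearest to $\mu^s$ in $\cH_\rho$. Then, for $1\le s\le S$, we have $K^s\in\cK$, $\|b^s\|_\rho+\|\mu^s\|_\rho\le C$ and
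\[
\|K^s-K^*\|_F+\|\mu^s-\nu^s\|_\rho+\|b^s-b^*_{\nu^s}\|_\rho+\|\mu^s-\mu^{s-1}\|_\rho\le C(q^s+\delta).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:gain} gives the claims about $K^s$. Put $\epsilon_s=\max\{q_1,\beta\}^s+\delta$. In round $s$, with $n=\min\{s,\bar n\}$, we have $b^s,\mu^s\in\cA_n$ and
\[
\|K^{s+1}-K^*\|_F+\beta^n+\delta\le C\epsilon_s,\qquad\sum_{s<S}\epsilon_s\le C .
\]
By choosing a fixed $s_0$ large and $\delta_0$ small, we can make $\epsilon_s$ smaller than any prescribed constant for $s\ge s_0$. In particular, $K^{s+1}$ then lies in the neighborhood of Lemma \ref{lem:toeplitz}(ii). The rounds before $s_0$ are maps on fixed finite-dimensional spaces that depend continuously on a gain in the compact set $\cK$. Their iterates are bounded by a constant, so it remains to treat $s\ge s_0$.

\emph{Step 1: comparison with an exact iteration.} Put $m_s=1+\|b^s\|_\rho+\|\mu^s\|_\rho$. For $\mu\in\cA_n$, Lemma \ref{lem:toeplitz}(i) gives $b_\mu^*\in\cA_n$. By \eqref{eq:lambda2} and Lemma \ref{lem:toeplitz}(iii), it follows that
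\begin{equation}\label{eq:tail}
\|(I-\Pi_{2n})(\cM\mu-g)\|_\rho\le C\beta^n(1+\|\mu\|_\rho).
\end{equation}
By \eqref{eq:square}, $\nabla_bJ_\mu(K^*,b)=2R(b-b_\mu^*)$. So if $K^{s+1}$ were equal to $K^*$, we would have $\mathsf b_s(\mu)=b^*_\mu$ and $e_s(\mu)=\Pi_{2n}(\cM\mu-g)$ on $\cA_n$.

In general, $\mathsf b_s(\mu)$ and $e_s(\mu)$ are affine functions of $(b^s,\mu)$. By \eqref{eq:lambda2} and \eqref{eq:gradb}, they are built from a fixed number of constant matrices, orthogonal projections and factors $K,\cC_K,\cC_K^\top,Z_K^0$, evaluated at $K=K^{s+1}$. By Lemma \ref{lem:toeplitz}(ii), their linear parts and constant terms differ from those at $K^*$ by at most $C\epsilon_s$, uniformly in $n$. Let $\cM_s:\cA_n\to\cA_{2n}$ be the linear part of $\mu\mapsto e_s(\mu)$. Using \eqref{eq:tail}, we get
\begin{gather}
\|b^{s+1}-b^*_{\mu^s}\|_\rho\le C\epsilon_sm_s,\label{eq:b}\\
\|e_s(\mu^s)-(\cM\mu^s-g)\|_\rho\le C\epsilon_sm_s,\qquad\|\cM_s-\Pi_{2n}\cM|_{\cA_n}\|_\rho\le C\epsilon_s.\notag
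\end{gather}
Let $\dagger$ denote the adjoint in $\cH_\rho$. The sum in line 8 equals $\cM_s^\dagger e_s(\mu^s)$, and $e_s(\mu^s)\in\cA_{2n}$. Therefore
\[
\big\|\mu^{s+1}-\Pi_n\big(\mu^s-\gamma\cM^\dagger(\cM\mu^s-g)\big)\big\|_\rho\le C\epsilon_sm_s .
\]
For any $\nu\in\cE$ we have $g=\cM\nu$, and Proposition \ref{prop:exist}(ii) bounds $\nu-\Pi_n\nu$. Hence
\begin{equation}\label{eq:key}
\|\mu^{s+1}-\nu\|_\rho\le\|(I-\gamma\cM^\dagger\cM)(\mu^s-\nu)\|_\rho+C\epsilon_s(m_s+\|\nu\|_\rho).
\end{equation}
The constants in this step do not depend on $s_0$.

\emph{Step 2: boundedness.} Fix one $\nu\in\cE$ and put $y_s=1+\max_{s_0\le i\le s}\|\mu^i-\nu\|_\rho$. Choose $s_0$ and $\delta_0$ so that the factor $C\epsilon_s$ in \eqref{eq:b} is at most $1/2$. Then $\|b^{s+1}\|_\rho\le\frac12\|b^s\|_\rho+Cy_s$. Since $y_s$ is nondecreasing, $m_s\le Cy_s$. The choice of $\gamma$ gives $0\preceq I-\gamma\cM^\dagger\cM\preceq I$, so \eqref{eq:key} yields $y_{s+1}\le(1+C\epsilon_s)y_s$. As $\sum_{s<S}\epsilon_s\le C$, we conclude that $m_s\le C$. The projections $\nu^s$ are then bounded as well.

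\emph{Step 3: linear rate.} Since $\cE=\nu^s+\ker\cM$, the vector $\mu^s-\nu^s$ is orthogonal to $\ker\cM$. On $(\ker\cM)^\perp$, the operator $I-\gamma\cM^\dagger\cM$ has norm at most $1-\gamma\sigma^2$, by Lemma \ref{lem:eb}. Taking $\nu=\nu^s$ in \eqref{eq:key} gives
\[
\|\mu^{s+1}-\nu^{s+1}\|_\rho\le\|\mu^{s+1}-\nu^s\|_\rho\le(1-\gamma\sigma^2)\|\mu^s-\nu^s\|_\rho+C\epsilon_s .
\]
Iterating, both $\|\mu^s-\nu^s\|_\rho$ and $\|\mu^{s+1}-\nu^s\|_\rho$ are at most $C(q^s+\delta)$. The same bound follows for $\|\mu^{s+1}-\mu^s\|_\rho$ and $\|\mu^s-\nu^{s+1}\|_\rho$. Finally, $\mu\mapsto b_\mu^*$ is Lipschitz on $\cH_\rho$, so \eqref{eq:b} gives the bound for $b^{s+1}-b^*_{\nu^{s+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $r\in(\rho,\rho_0)$ with $\rho/r<q$. Apply Lemma \ref{lem:perturb} with $\delta=0$, $\bar n=\infty$ and arbitrary $S$. The increments of $\mu^s$ are at most $Cq^s$, so $\mu^s$ has a limit $\mu^*$ in $\cH_\rho$ and $\|\mu^s-\mu^*\|_\rho\le Cq^s$. Then $\|\nu^s-\mu^*\|_\rho\le Cq^s$, and $\mu^*\in\cE$ because $\cE$ is closed. With $b^*=b^*_{\mu^*}$, we also get $\|b^s-b^*\|_\rho\le Cq^s$. The theorem follows from $\|\cdot\|\le\|\cdot\|_\rho$.
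\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
Identify $\RR^4$ with $\mathbb C^2$, so that transposition becomes conjugate transposition. For $\omega>0$, take
\[
A=\mathrm i\omega I,\qquad B=Q=R=D=I,\qquad
\bar A=\begin{pmatrix}2&0\\0&-2\end{pmatrix},\qquad
\bar B=\begin{pmatrix}-2&4\\0&-2\end{pmatrix}.
\]
Let the first column of the real matrix $\bar D$ be $(1,0)\in\mathbb C^2$, and let its other columns vanish. Then $P=K^*=I$ and $A_*=(\mathrm i\omega-1)I$.

\emph{The constant $L_0$.} In \cite{whyw}, $L_0=L_1L_3+L_2$. With $\Gamma=AQ^{-1}A^\top+BR^{-1}B^\top$ and maxima taken over $M\in\{\bar A,\bar B\}$,
\begin{gather*}
L_1=\|K^*Q^{-1}A^\top+R^{-1}B^\top\|\max_M\|\Gamma^{-1}M\|,\qquad
L_2=\max_M\big(\|A_*^{-1}M\|+\|K^*A_*^{-1}M\|\big),\\
L_3=\|A_*^{-1}B\|+\|I+K^*A_*^{-1}B\| .
\end{gather*}
Put $\varpi=\sqrt{1+\omega^2}$. Here $\Gamma=\varpi^2I$ and $\|\bar A\|,\|\bar B\|\le5$. So $L_1\le5/\varpi$, $L_2\le10/\varpi$ and $L_3\le2$. Thus $L_0\le20/\varpi$, which tends to $0$ as $\omega\to\infty$.

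\emph{The equilibrium.} We have $H=H_0+\mathrm i\omega I$, where $H_0$ is the matrix of the system
\[
\dot x_1=2x_1+p_1-4p_2,\qquad\dot p_1=-x_1,\qquad\dot x_2=-2x_2+p_2,\qquad\dot p_2=-x_2 .
\]
This system is block triangular, with eigenvalues $1,1,-1,-1$. Substitution shows that
\[
\psi(\tau)=(x_1,x_2,p_1,p_2)(\tau)=e^{-\tau}(1+\tau,\ \tau,\ 2+\tau,\ 1+\tau)
\]
is a solution. The vectors $\psi(0)$ and $\dot\psi(0)$ lie in $\cV$, and their first blocks are $(1,0)$ and $(0,1)$. As $\cV$ has complex dimension two, it is a graph over the state space. By Proposition \ref{prop:exist}(iii), the equilibrium is unique. By the proof of part (i), the first column of $(\kappa_x,\kappa_p)$ is $e^{\mathrm i\omega\tau}\psi(\tau)$, and $\mu_u^*=-p$. The second complex coordinates of $\mu^*_x$ and $\mu^*_u$ therefore have total variance
\[
\int_0^\infty\big(\tau^2+(1+\tau)^2\big)e^{-2\tau}\,\ud\tau=\frac32 .
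\]

\emph{Span methods.} Consider the affine processes $b,\mu_x,\mu_u$ whose second complex coordinates are constant. The operators $\cC$ and $\cC^\top$ act on each complex coordinate separately. The matrices $\bar A,\bar B$ are upper triangular, and the second coordinate of $Z^0$ is zero. Hence $b_\mu^*$, $\nabla_bJ_\mu(K^*,b)=2(b-b_\mu^*)$ and $\Lambda_2(\mu,K^*,b)$ stay in this class. The class is a linear space that contains the constants, so it contains all iterates of every span method.

Each $\mu$ in the class satisfies $\|\mu-\mu^*\|^2\ge3/2$. The weight $\rho=1$ is admissible, and $\ker\cM=\{0\}$ by uniqueness. Lemma \ref{lem:eb} then gives $\|\mu-\Lambda(\mu)\|=\|\cM(\mu-\mu^*)\|\ge\sigma\sqrt{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Fix $\beta$ and $q$ as in Lemma \ref{lem:perturb}. Let $\delta$ be a small constant multiple of $\varepsilon$, and let $S$ and $\bar n$ be the least integers with $q^S\le\delta$ and $\beta^{\bar n}\le\delta$. Then $S\delta\le1$ and $\rho^{4\bar n}\le C\delta^{-\theta}$. By that lemma, it suffices to keep all errors below $\delta$. As long as this has been achieved in the earlier rounds, the lemma also shows that the current gains lie in $\cK$ and the iterates are bounded in $\cH_\rho$. By its proof, the values of $\mathsf b_s$ and $e_s$ at the query points $\mu^s$ and $\mu^s+\phi$ are bounded as well.

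\emph{Updates of $b$ and $\mu$.} Each coordinate of $\Pi_{2n}\Lambda_2$ is the stationary expectation of an entry of $(X,u)$ or of $(X,u)\xi_j^\top$. Since $J_\mu$ is quadratic in $b$, the coordinate of $\nabla_bJ_\mu$ along a unit coordinate direction $f\in\cA_n$ equals $\frac12[J_\mu(K,b+f)-J_\mu(K,b-f)]$.

Suppose that each of these expectations is estimated within $\delta'$. The operators $\cC_K$ are bounded on $\cS$ uniformly over $\cK$. Hence each evaluation of $\mathsf b_s$ or $e_s$ has error at most $C\sqrt{\bar n}\,\delta'$ in $\cS$, and at most $C\sqrt{\bar n}\,\rho^{2\bar n}\delta'$ in $\cH_\rho$. The sum in line 8 has $O(\bar n)$ orthogonal terms. Both updates therefore have error at most $C\bar n\rho^{2\bar n}\delta'$, provided that this quantity is at most one.

\emph{Update of $K$.} If $X,X'$ are independent stationary states under the gain $K$ with $b=0$ and $\mu=0$, then
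\[
J_1(K)=\tfrac12\EE\big[(X-X')^\top(Q+K^\top RK)(X-X')\big].
\]
The function $J_1$ is rational, with a denominator that does not vanish on the compact set $\cK$. So there is $t_0>0$ with the following property. For all $K\in\cK$ and all matrix units $E$, the function $t\mapsto J_1(K+tE)$ is analytic and uniformly bounded on the complex disc $|t|\le2t_0$, and $K+tE$ is stabilizing for real $|t|\le t_0$. Its Taylor polynomial of degree $m$ has error at most $C2^{-m}$ on $[-t_0,t_0]$.

Estimate this function within $\delta'$ at the $m+1$ Chebyshev nodes of $[-t_0,t_0]$, interpolate, and differentiate at $0$. The interpolant minus the Taylor polynomial has degree at most $m$ and is at most $C(\delta'+2^{-m})$ in absolute value at the nodes. The Lebesgue constant of these nodes is $O(\log m)$. Markov's inequality bounds the derivative of such a polynomial by $m^2/t_0$ times its maximum modulus on the interval \cite{rivlin}. With $m=\lceil\log_2(1/\delta')\rceil$, the error in $\nabla J_1$ is therefore at most $Cm^3\delta'$.

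It thus suffices to estimate $\mathrm{polylog}(1/\delta)$ scalar expectations, each to an accuracy $\delta'=\delta\rho^{-2\bar n}/\mathrm{polylog}(1/\delta)$.

\emph{Sampling.} Couple an episode with the stationary solution $X^{\rm st}$ that has the same features and noise. Then $X_T=X_T^{\rm st}-e^{A_KT}X_0^{\rm st}$. All gains used lie in a fixed compact set of stabilizing gains, so $T=C\log(1/\delta')$ makes each bias at most $\delta'/2$. Each sample is a polynomial of degree at most two, with bounded coefficients, in a bounded number of Gaussian variables with bounded second moments. Its variance is therefore at most $C$.

By Chebyshev's and Hoeffding's inequalities, the median of $O(\log(1/\alpha'))$ averages, each over $O(\delta'^{-2})$ samples, is within $\delta'/2$ of the mean with conditional probability at least $1-\alpha'$. Take $\alpha'$ to be $\alpha$ divided by the number of estimates, and apply a union bound to the first estimate that fails. The total duration is at most $C\delta^{-2}\rho^{4\bar n}\,\mathrm{polylog}(1/(\delta\alpha))$, which is the stated bound.
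\end{proof}

\end{document}
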